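# Optimal Conditioning of Sparse Equations for Banded Least Squares with a Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Summary.** The normal equations of a least squares problem with a quadratic constraint can be replaced by other sparse systems, such as Gander's dual equations. For positive multipliers and matrices of order $n$ and fixed bandwidth, we determine how small the sensitivity of the solution operator to perturbations of the system matrix can be made. With $O(n)$ coefficients, in positions independent of the multiplier, the optimal worst-case condition grows like the inverse Ackermann function of $n$. The lower bound already holds for smoothing by second differences. If the positions may depend on the matrices and on the multiplier, bounded condition is attainable.

*Subject Classifications:* 65F20, 65F35, 65F50, 68Q17.

## 1. Introduction

Let $A$ and $C$ be real $(n\times n)$ matrices of bandwidth $w\ge1$, i.e. $a_{ij}=c_{ij}=0$ for $|i-j|>w$, with no common nonzero null vector. Norms are Euclidean or spectral. Gander [8] describes the solutions of

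$$\|Ax-b\|=\min\quad\text{subject to}\quad\|Cx-d\|\le\alpha .$$

For $\alpha$ strictly between two extreme values the solution is

$$x(\lambda)=W_\lambda^+\begin{pmatrix}b\\ \sqrt\lambda\,d\end{pmatrix},\qquad W_\lambda=\begin{pmatrix}A\\ \sqrt\lambda\,C\end{pmatrix},\tag{1.1}$$

where $\lambda$ is the positive root of the secular equation $\|Cx(\lambda)-d\|=\alpha$. This root is not known beforehand, so one wants equations for $x(\lambda)$ that are sparse and well conditioned for all $\lambda>0$.

The example in [8, Sect. 10] is the smoothing of data. There $n\ge3$, $C=I$, $b=0$ and $(Ax)_i=x_{i-1}-2x_i+x_{i+1}$ for $1<i<n$. We take the first and last rows of $A$ to be zero. Then

$$x(\lambda)=S_\lambda d,\qquad S_\lambda=\lambda(A^TA+\lambda I)^{-1},\qquad\|S_\lambda\|=1.\tag{1.2}$$

The condition of the normal equations is unbounded as $\lambda\to0$. Gander replaces them by equally sparse dual equations, whose condition stays bounded, although by a number of order $n^4$.

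We ask how far this improvement can be carried if any exact reformulation is admitted, with auxiliary unknowns and with coefficients that are arbitrary functions of $\lambda$. Section 2 defines the condition $\kappa$ of a reformulation and an inverse Ackermann function $\beta(s,n)$. We prove three results.

1. Equations for (1.2) whose coefficients occupy at most $sn$ positions, the same for all $\lambda$, have $\sup_\lambda\kappa\ge2^{-19}(\beta(s,n)-12)$ (Theorem 1).
2. One set of $O(wsn)$ positions gives $\kappa=O(w\beta(s,n))$ for all $A$, $C$ and $\lambda>0$ (Theorem 2(i)).
3. With $O(wn)$ positions depending on $A$, $C$ and $\lambda$ one can reach $\kappa=O(w)$ (Theorem 2(ii)).

In both constructions the ordinary condition number of the system matrix obeys the same bound as $\kappa$. All constants implied by $O(\cdot)$ are absolute.

## 2. Formulations and Their Condition

A *formulation* of a matrix $S\ne0$ is a quadruple $(M,R,L,D)$, with $M$ nonsingular and of any order, such that

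$$S=D+LM^{-1}R .$$

Thus $x=Sf$ is obtained by solving $My=Rf$ and putting $x=Df+Ly$. A *pattern* prescribes the dimensions of

$$\begin{pmatrix}M&R\\ L&D\end{pmatrix}\tag{2.1}$$

and a set of positions outside which this matrix vanishes. Its *size* is the number of these positions.

A perturbation $E$ of $M$ changes $S$ to first order by $-LM^{-1}EM^{-1}R$. The relative condition number of $S$ as a function of $M$ is therefore

$$\kappa=\|LM^{-1}\|\,\|M\|\,\|M^{-1}R\|\,/\,\|S\| .\tag{2.2}$$

The number $\operatorname{cond}M=\|M\|\|M^{-1}\|$ alone would not be a meaningful measure. Every straight-line linear computation is a unit triangular system, and a diagonal similarity brings such a system arbitrarily close to $I$ by shifting the difficulty into $L$ and $R$.

For the equations in [8] the two measures agree where it matters. The primal equations for (1.2) are $(A^TA+\lambda I,\lambda I,I,0)$, with $\kappa=\operatorname{cond}M=1+\|A\|^2/\lambda$. After the zero rows of $A$ are dropped, the dual equations are $(AA^T+\lambda I,A,-A^T,I)$. As $\lambda\to0$, both $\kappa$ and $\operatorname{cond}M$ tend to $\operatorname{cond}(AA^T)$, which is of order $n^4$.

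Formulations of an inverse with $D=0$ were studied by Grcar [9] under the name of stretchings. He showed that certain stretchings increase the condition number only moderately. The scaled augmented systems of Björck [2] reduce the condition number of normal equations to about its square root. Multilevel preconditioning [5] gives bounded condition for elliptic problems, but it passes through about $\log n$ levels, and its change of basis has about $n\log n$ entries when written out. Orthogonal cyclic reduction [14] and sparse embeddings of hierarchical matrices [4] also use about $\log n$ levels. We know of no earlier determination of the best condition attainable with $O(n)$ coefficients.

For integers $x\ge2$ put

$$F_0(x)=2x,\qquad F_{k+1}(x)=F_k^{(x)}(x),$$

where $F^{(t)}$ is the $t$-fold iterate. These functions increase in $k$ and $x$, and $F_1(x)=x2^x$. It follows that

$$F_{k+1}(x)\ge F_k(F_k(x))\ge2F_k(x),\qquad F_k(x)\ge2^{k+1}x,\qquad F_2(x)\ge x^x .\tag{2.3}$$

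Throughout, $s\ge2$ is an integer and

$$\beta(s,n)=\min\{k\ge1:\ F_k(s)\ge n\}.$$

For fixed $s$ this tends to infinity with $n$.

## 3. Approximation by Sparse Matrices

We first replace $M^{-1}$ by a polynomial, as Demko, Moss and Smith [6] do for band matrices. The polynomial is chosen so that only $\kappa$ enters the error.

**Lemma 1.** *For every formulation of $S$ and every odd $r\ge3$ there is a polynomial $p$ of degree $(r-3)/2$ such that*

$$T=D+L\,p(M^TM)M^TR\tag{3.1}$$

*satisfies $\|S-T\|\le\kappa\|S\|/r$.*

*Proof.* Dividing $M$ and $R$ by $\|M\|$, we may assume $\|M\|=1$. Define $p$ by $t-t^3p(t^2)=\sin(r\arcsin t)/r$. Then

$$S-T=LM^{-1}\,[M-Mp(M^TM)M^TM]\,M^{-1}R .$$

The singular values of the bracket are $|t-t^3p(t^2)|\le1/r$, where $t$ runs through those of $M$. □

Next we show that $S_\lambda$ can be made to average over any prescribed length. Put $\eta=2^{-15}$.

**Lemma 2.** *Let $\ell\ge1$ be an integer, $n\ge128\ell$ and $\lambda=(64\ell)^{-4}$. Then $(S_\lambda)_{ij}\ge\eta/\ell$ whenever $|i-j|\le2\ell$.*

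*Proof.* Write $S=S_\lambda$, $m=64\ell$ and $\mathcal E(f)=f^TS^{-1}f=\|f\|^2+m^4\|Af\|^2$. For every vector $g$,

$$g^TSg=\max_{f\ne0}\,(g^Tf)^2/\mathcal E(f).\tag{3.2}$$

Let $\varphi(t)=(1-t^2)^2$ for $|t|\le1$ and $\varphi(t)=0$ otherwise. Its derivative has Lipschitz constant 8. For $f_k=\varphi((k-i)/m)$ we have $f_i=1$ and $\|f\|^2\le2m$. The vector $Af$ has at most $3m$ nonzero components, each of modulus at most $8/m^2$. Hence $S_{ii}\ge1/(194m)$ for all $i$.

Now let $f$ be arbitrary, and choose a window $\{p+1,\dots,p+2m\}\subset\{1,\dots,n\}$ containing $i$ and $j$. Any two first differences of $f$ in the window differ by at most $\sqrt{2m}\,\|Af\|$. The number

$$m^{-2}\sum_{t=1}^m(f_{p+m+t}-f_{p+t})$$

is a convex combination of these differences, and its modulus is at most $m^{-2}\sqrt{2m}\,\|f\|$. So each difference is bounded by

$$\sqrt2\,m^{-3/2}(\|f\|+m^2\|Af\|)\le2m^{-3/2}\mathcal E(f)^{1/2}.$$

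Since $|i-j|\le m/32$, we get $(f_i-f_j)^2\le\mathcal E(f)/(256m)$. By (3.2), $S_{ii}+S_{jj}-2S_{ij}\le1/(256m)$. Therefore

$$S_{ij}\ge\frac1{194m}-\frac1{512m}\ge\frac1{512m}=\frac\eta\ell .\qquad\square$$

A fixed sparse set of positions cannot serve all these lengths, even with a correction of low rank.

**Lemma 3.** *Let $K\ge2$ be an integer and $n\ge2^{16K+7}$. Let $\mathcal I,\mathcal J\subset\{1,\dots,n\}$ omit together at most $n/16$ indices, and let $\mathcal P\subset\mathcal I\times\mathcal J$ have at most $K$ positions in each row and column. Then there is a $\lambda>0$ with the following property. If $T_0$ vanishes outside $\mathcal P$ and*

$$\|S_\lambda[\mathcal I,\mathcal J]-T_0-T_1\|\le\eta/8,\tag{3.3}$$

*then $\operatorname{rank}T_1\ge2^{-16K-23}K^{-3}n$.*

*Proof.* For $\ell=2^\nu$, $0\le\nu<16K$, consider the squares $X_m\times Y_m$ with

$$X_m=\{2m\ell+1,\dots,2m\ell+\ell\},\qquad Y_m=X_m+\ell,\qquad0\le m<N=\lfloor n/(2\ell)\rfloor .$$

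If $(i,j)$ lies in such a square, then $\nu$ is the highest binary place in which $i-1$ and $j-1$ differ. So squares belonging to different $\ell$ are disjoint. Since $|\mathcal P|\le Kn$, there is an $\ell$ whose squares contain at most $n/16$ positions of $\mathcal P$. Fix this $\ell$ and take $\lambda$ from Lemma 2.

Suppose (3.3) holds, and let $\rho=\operatorname{rank}T_1$. Delete from $\mathcal I$, and from all the matrices, the rows containing the positions just mentioned. At most $n/8$ indices are now omitted.

Let $u_m$ and $v_m$ be the indicator vectors of $X_m\cap\mathcal I$ and $Y_m\cap\mathcal J$, divided by $\sqrt\ell$, and put $\Phi(Z)=\sum_mu_m^TZv_m$. This is the trace of $U^TZV$ with $\|U\|,\|V\|\le1$, so

$$|\Phi(Z)|\le\min(N,\operatorname{rank}Z)\,\|Z\|.\tag{3.4}$$

Also $\Phi(Z)=0$ if $Z$ vanishes outside $\mathcal P$. Lemma 2, the inequality $xy\ge x+y-1$ on $[0,1]^2$ and $N\ge n/(4\ell)$ give

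$$\Phi(S_\lambda[\mathcal I,\mathcal J])\ge\eta\sum_m\|u_m\|^2\|v_m\|^2\ge\eta\Big(N-\frac n{8\ell}\Big)\ge\frac{\eta N}2 .$$

By (3.3) and (3.4),

$$\Phi(T_0+T_1)\ge\eta N/4\ge2^{-16K-19}n.\tag{3.5}$$

We have $\|T_0+T_1\|\le2$, but $T_0$ and $T_1$ may separately be large. Let $T_0'$ consist of the entries of $T_0$ of modulus greater than 2, and let $e$ be their number. Choose one of them, in position $(i,j)$, and discard all $(i',j')\in\mathcal P$ with $(i,j')\in\mathcal P$ or $(i',j)\in\mathcal P$. This discards at most $2K^2$ positions. Repeating the choice among the remaining entries yields a diagonal submatrix of $T_0$ of order at least $e/(2K^2)$, with all singular values greater than 2.

This order is at most $\rho$. Otherwise a null vector of the corresponding submatrix of $T_1$ would contradict $\|T_0+T_1\|\le2$. Thus $e\le2K^2\rho$.

Consequently $Z=T_1+T_0'$ has rank at most $3K^2\rho$. Since $\|T_0-T_0'\|\le2K$, we have $\|Z\|\le4K$. Finally $\Phi(Z)=\Phi(T_0+T_1)$, so (3.4) and (3.5) give $12K^3\rho\ge2^{-16K-19}n$. □

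## 4. The Lower Bound

A pattern may contain long rows and columns. We separate these from the short ones by finding a wide gap in the degrees of a graph. This idea comes from the lower bounds for superconcentrators and circuits of bounded depth in [7, 12, 13]. Those bounds concern connectivity and exact computation, whereas Lemma 1 provides only an approximation of fixed accuracy. We prove the version that Lemma 3 requires.

**Lemma 4.** *Let $X$ be a set of vertices of a finite graph, and let $r\ge1$ and $x_0\ge32(r+1)$ be integers. There is an integer $a\ge x_0$ with $F_3(a)\le F_{2r+5}(x_0)$ such that all but at most $|X|/32$ vertices $v\in X$ have the following property. Every walk from $v$ with at most $r$ edges that meets only degrees $\le F_3(a)$ meets only degrees $\le a$.*

*Proof.* Call $v\in X$ *$t$-bad* for an interval $J$ if, on some walk from $v$ with at most $t$ edges, the largest degree lies in $J$. For $t=-1,0,\dots,r$ we construct nested intervals

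$$J_t=\big(a_t,\ F_{2(r-t)+3}(a_t)\big]$$

such that at most $(t+1)|X|/x_0$ vertices are $t$-bad for $J_t$. The case $t=r$ is the assertion. We start with $a_{-1}=x_0$; no vertex is $(-1)$-bad.

Let $0\le t\le r$, $a=a_{t-1}$, $k=2(r-t)+3$ and $y=F_{k+1}(a)\ge a^a$. By (2.3),

$$F_{k+2}(a)\ge F_{k+1}(y)\ge F_k^{(y)}(a).$$

So $J_{t-1}$ contains the $y$ disjoint intervals $\big(F_k^{(i-1)}(a),F_k^{(i)}(a)\big]$, $1\le i\le y$.

Suppose $v$ is not $(t-1)$-bad for $J_{t-1}$. A walk that makes $v$ $t$-bad for one of these intervals has exactly $t$ edges, and its first $t$ vertices have degree at most $a$. There are at most $a^t$ such walks, and each serves only one interval. Hence for some interval at most $|X|a^t/y\le|X|/x_0$ such vertices $v$ are $t$-bad. We take this interval as $J_t$. □

**Theorem 1.** *Suppose the smoothing matrices $S_\lambda$, $\lambda>0$, have formulations with a common pattern of size at most $sn$ and with $\kappa\le\bar\kappa$. Then*

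$$\bar\kappa\ge2^{-19}\big(\beta(s,n)-12\big).$$

*Proof.* Let $r$ be the least odd integer with $r\ge\max(3,2^{18}\bar\kappa)$, and put $x_0=\max(s,32(r+1))$. We claim that

$$n<F_{2r+5}(x_0).\tag{4.1}$$

By (2.3), $x_0\le F_{2r+5}(s)$, so (4.1) implies $n<F_{2r+6}(s)$. Then $\beta(s,n)\le2r+6\le2^{19}\bar\kappa+12$, as required.

Suppose (4.1) is false. Form the bipartite graph whose vertices are the rows and columns of (2.1) and whose edges are the positions of the pattern. Let $X$ consist of the $n$ rows and $n$ columns of $D$. Take $a$ from Lemma 4 and put $K=a^a$, $\Delta=F_3(a)$. Then $K\ge2^{20}$ and

$$n\ge\Delta\ge F_2(F_2(a))\ge K^K\ge2^{20K}.$$

The set $\Omega$ of vertices of degree greater than $\Delta$ has at most $2sn/\Delta$ elements.

Let $\mathcal I$ and $\mathcal J$ be the rows and columns of $D$ that have the property in Lemma 4. Together they omit at most $n/16$ indices. Let $\mathcal P$ consist of the pairs in $\mathcal I\times\mathcal J$ that are joined by a walk of at most $r$ edges avoiding $\Omega$. Each row and column of $\mathcal P$ has at most $a+\dots+a^r\le K$ positions. These sets depend only on the pattern and on $\bar\kappa$ and $s$, so we may now choose $\lambda$ by Lemma 3.

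For this $\lambda$, Lemma 1 gives $T$ with $\|S_\lambda-T\|\le2^{-18}=\eta/8$. Define $T_0$ by the same expression (3.1), after setting to zero the rows and columns of (2.1) that lie in $\Omega$. Its entries are sums over walks avoiding $\Omega$, so $T_0[\mathcal I,\mathcal J]$ vanishes outside $\mathcal P$.

The expression (3.1) is a linear combination of at most $r$ products with at most $r$ factors each. Every factor has been changed by a matrix of rank at most $|\Omega|$. Since $r^2s\le a^3\le K$,

$$\operatorname{rank}(T-T_0)\le r^2|\Omega|\le2K\,2^{-20K}n .$$

Lemma 3 now gives $2K\,2^{-20K}\ge2^{-16K-23}K^{-3}$, i.e. $64K\ge2^K$. This is false for $K\ge2^{20}$. □

## 5. Summation Networks

We turn to the constructions. A *summation network* of order $m$ is an acyclic directed graph with $m$ numbered inputs and $m$ numbered outputs. Inputs have no entering edges and outputs have no leaving edges. There must be exactly one path from input $j$ to output $i$ if $j<i$, and none otherwise. We denote the length of this path by $h_{ij}$. The *depth* is $\max h_{ij}$, and the *size* is the number of edges.

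We use the following building blocks.

- The *complete network* joins input $j$ directly to every output $i>j$. It has depth at most 1 and size at most $m^2/2$.
- The *sequential network* consists of a path $z_1\to\dots\to z_{m-1}$, with edges from input $j$ to $z_j$ and from $z_j$ to output $j+1$. Its size is at most $3m$, and $h_{ij}=i-j+1$.
- A *block step* divides $\{1,\dots,m\}$ into $m'$ consecutive intervals. It takes a network on each interval and an outer network of order $m'$. The inputs in the $\mu$-th interval are joined to outer input $\mu$, and outer output $\mu$ is joined to the outputs in that interval. This adds $2m$ edges and lengthens the outer paths by 2.
- *Halving* is a block step with $m\ge2$ and complete networks on intervals of length 2, except possibly the last. It costs at most $5m/2$ edges and leaves an outer order $\lceil m/2\rceil\le2m/3$. Any number of successive halvings therefore costs at most $8m$ edges. Halving down to order 1 gives the *binary network*, of depth at most $2\log_2m+2$.

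The next lemma is essentially due to Chandra, Fortune and Lipton [3]. We include a proof for our version of $\beta$.

**Lemma 5.** *There is a summation network of order $m$ with size at most $5sm$ and depth at most $15\beta(s,m)$.*

*Proof.* Put $\gamma_k=2^{k+2}-3$. We show by induction on $k$ that, for all $x\ge2$, every order $m\le F_k(x)$ admits depth $2k+1$ and size $\gamma_kxm$. For $k=0$ take the complete network.

Assume the statement for $k$. We show by induction on $t$ that every order $m\le F_k^{(t)}(x)$ admits depth $2k+3$ and size $(x+t(2\gamma_k+2))m$. For $t=0$ take the complete network. For $t\ge1$ put $y=F_k^{(t-1)}(x)$. We may assume $m>y$. Make a block step with $m'=\lceil m/y\rceil\le2m/y$ intervals of length at most $y$, and use the case $t-1$ on each. Since $m'\le F_k(y)$, there is an outer network of depth $2k+1$ and size $\gamma_kym'\le2\gamma_km$. This completes the induction on $t$. The case $t=x$ is the statement for $k+1$, because $\gamma_{k+1}=2\gamma_k+3$.

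Now let $k=\beta(s,m)$. Halve $2k+4$ times, stopping if order 1 is reached. Otherwise the remaining order is at most $2^{-k-2}m$, and it admits depth $2k+1$ and size $sm$. The total size is at most $8m+sm\le5sm$, and the depth is at most $6k+9\le15k$. □

A network is a triangular system of equations, in general a badly conditioned one. The following scaling makes its condition depend only on weighted path lengths. It rests on Schur's test: if $N\ge0$, $\pi>0$, $N\pi\le\mu\pi$ and $N^T\pi\le\mu\pi$ componentwise, then $\|N\|\le\mu$. A related weighting of edges by flows is used for span programs [1].

**Lemma 6.** *Let $u,v$ be positive $m$-vectors, $m\ge2$, and let $H$ be strictly lower triangular with $H_{ij}=u_iv_j$ for $j<i$. Given a summation network of order $m$ and size $e$ and a number $\tau>1$, let $B$ be strictly lower triangular with $B_{ij}=\tau^{h_{ij}}H_{ij}$. If $\|B\|<\theta$ and $g=\tau/(\tau-1)$, then $H=LM^{-1}R$ with*

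$$\|M\|\le2,\quad\|M^{-1}\|\le g,\quad\|L\|^2,\|R\|^2\le\theta,\quad\|LM^{-1}\|^2,\|M^{-1}R\|^2\le\theta g .$$

*The pattern depends only on the network. It has at most $3e$ positions in $M$, and at most one in each row and column of $L$ and $R$.*

*Proof.* Delete all vertices that lie on no path from an input to an output. Paths from an input $j$ to a vertex $z$, and from $z$ to an output $i$, are then unique when they exist. We write $j\leadsto z$ and $z\leadsto i$, and denote the lengths by $h(j,z)$ and $h(z,i)$.

Add a small positive number to all entries of $B$. The leading singular vectors of the resulting matrix are positive vectors $p,q$ with $Bp\le\theta q$ and $B^Tq\le\theta p$. Put

$$\phi(z)=\sum_{j\leadsto z}\tau^{h(j,z)}v_jp_j,\qquad\psi(z)=\sum_{z\leadsto i}\tau^{h(z,i)}u_iq_i,\qquad\sigma=\sqrt{\psi/\phi},\qquad\pi=\sqrt{\phi\psi}.$$

Let $M=I-N$, where $N_{zy}=\sigma(z)/\sigma(y)$ for each edge $y\to z$ and $N_{zy}=0$ otherwise. If $z$ is input $j$, put $R_{zj}=\sigma(z)v_j$. If $z$ is output $i$, put $L_{iz}=u_i/\sigma(z)$. All other entries of $R$ and $L$ are zero. In $M^{-1}=\sum_tN^t$ the weights telescope along each path, so $LM^{-1}R=H$.

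Summing over the edges that enter $z$, or leave $y$, gives

$$\tau\sum_{y\to z}\phi(y)\le\phi(z),\qquad\tau\sum_{y\to z}\psi(z)\le\psi(y).$$

These inequalities say that $N\pi\le\pi/\tau$ and $N^T\pi\le\pi/\tau$. Hence $\|N\|\le1/\tau$, which gives the bounds on $M$ and $M^{-1}$. If $z$ is input $j$, then $R_{zj}^2=(B^Tq)_j/p_j\le\theta$. So $\|R\|^2\le\theta$.

For any vector $f$, the Cauchy–Schwarz inequality gives

$$(M^{-1}Rf)_z^2=\sigma(z)^2\Big(\sum_{j\leadsto z}v_jf_j\Big)^2\le\psi(z)\sum_{j\leadsto z}\tau^{-h(j,z)}\frac{v_jf_j^2}{p_j}.$$

Insert the definition of $\psi$ and sum over $z$. For given $j<i$, the vertices with $j\leadsto z\leadsto i$ are exactly those of the unique path from $j$ to $i$. Therefore

$$\|M^{-1}Rf\|^2\le\sum_j\frac{f_j^2}{p_j}\sum_{i>j}q_iB_{ij}\sum_{t=0}^{h_{ij}}\tau^{-2t}\le\theta g\|f\|^2 .$$

The bounds for $L$ and $LM^{-1}$ follow in the same way after reversing all edges. □

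## 6. Chains of Rotations

A *chain* of order $m\ge2$ is a product $Q=G_{m-1}\cdots G_1$, where $G_k$ acts on coordinates $k,k+1$ as the rotation $\left(\begin{smallmatrix}c_k&-s_k\\ s_k&c_k\end{smallmatrix}\right)$. With $c_0=c_m=1$, its entries are

$$Q_{ij}=c_i\,s_{i-1}\cdots s_j\,c_{j-1}\quad(j\le i),\qquad Q_{i,i+1}=-s_i,$$

and zero otherwise. This is the familiar parametrization of an orthogonal Hessenberg matrix, cf. [10].

We say that a formulation has *level $g$* if $D=0$, the patterns of $L$ and $R$ have at most three positions in each row and column, and

$$\|M\|,\|L\|,\|R\|=O(1),\qquad\|M^{-1}\|,\ \|LM^{-1}\|^2,\ \|M^{-1}R\|^2=O(g).\tag{6.1}$$

Transposition preserves the level.

**Lemma 7.** *Every chain $Q$ of order $m$ has*

(i) *a formulation of level $\beta(s,m)$, with a pattern of size $O(sm)$ that depends only on $s$ and $m$;*

(ii) *a formulation of level 1, with a pattern of size $O(m)$ that may depend on $Q$.*

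*Proof.* We may assume that all $c_k,s_k$ are nonzero. Indeed, every chain is a limit of such chains. Only finitely many patterns of the stated size admit a nonsingular $M$, and by (6.1) a subsequence of the formulations converges to a formulation with the same bounds.

Write $Q=H+E$, where $H$ is the strictly lower triangular part. Then $E$ is bidiagonal, $\|E\|\le2$ and $\|H\|\le3$. If $H=LM^{-1}R$, then

$$Q=\begin{pmatrix}L&E\end{pmatrix}\begin{pmatrix}M&0\\0&I\end{pmatrix}^{-1}\begin{pmatrix}R\\ I\end{pmatrix}.$$

So it suffices to apply Lemma 6 to $H$. With $t_1=1$ and $t_i=s_1\cdots s_{i-1}$ we have $H_{ij}=u_iv_j$ for $j<i$, where

$$u_i=c_it_i,\qquad v_j=c_{j-1}/t_j .$$

The signs of $u$ and $v$ can be absorbed in $L$ and $R$. We therefore assume $c_k,s_k>0$.

(i) Take the network of Lemma 5 and $\tau=1+1/h$ with $h=15\beta(s,m)$. Then $\tau^h<3$, so $\|B\|<9$, and $g=h+1$.

(ii) Take $\tau=2^{1/8}$. We construct a network of size at most $20m$ with $\|B\|<10$. As is customary for weighted Hardy inequalities (cf. [11]), we group the indices dyadically:

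$$J_k=\{i:\ 2^{-k-1}<t_i\le2^{-k}\},\qquad k\ge0.$$

These groups are consecutive intervals. We have $u_i^2=t_i^2-t_{i+1}^2$ and $v_j^2=t_j^{-2}-t_{j-1}^{-2}$, with the conventions $t_{m+1}=0$ and $t_0^{-2}=0$. Hence

$$\sum_{i\in J_k}u_i^2\le4^{-k},\qquad\sum_{j\in J_k}v_j^2\le4^{k+1}.\tag{6.2}$$

Make a block step on the nonempty groups, with the sequential network as outer network. This uses at most $5m$ edges. For $k>l$, the block $J_k\times J_l$ of $B$ has norm at most $\tau^{k-l+3}2^{l-k+1}$. Summing over the block diagonals, we see that these blocks contribute at most $2\tau^4/(2-\tau)<4$ to $\|B\|$.

It remains to choose the network on a group $J_k$ with $\nu$ elements. Proceeding from the left, cut $J_k$ into maximal pieces that either are single indices or satisfy $\sum u_i^2\le4^{-k}\nu^{-1/2}$. Two consecutive pieces together exceed this bound. By (6.2) there are at most $3\sqrt\nu$ pieces. Make a block step with binary networks on the pieces and a complete outer network. This uses at most $(2+8+9/2)\nu\le15\nu$ edges.

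Paths between different pieces of $J_k$ have length 3. By (6.2), the corresponding part of $B$ has norm at most $2\tau^3<3$. Within a piece, $\tau^{h_{ij}}\le(2\nu)^{1/4}$. The corresponding diagonal block of $B$ is zero for a single index, and otherwise its norm is at most

$$(2\nu)^{1/4}\cdot2^{-k}\nu^{-1/4}\cdot2^{k+1}<3 .$$

The last two parts of $B$ are block diagonal, by groups and by pieces respectively. So $\|B\|<4+3+3$. □

## 7. The Construction for Band Matrices

**Lemma 8.** *Let $Z$ be a $(3n\times n)$ matrix of rank $n$, obtained by stacking three matrices of bandwidth $w$. The orthogonal projector $P$ onto its range has*

(i) *a formulation of level $w\beta(s,n)$, with a pattern of size $O(wsn)$ that depends only on $n,w,s$;*

(ii) *a formulation of level $w$, with a pattern of size $O(wn)$ that may depend on $Z$.*

*Proof.* Interleave the rows of the three matrices, which only permutes the rows and columns of $P$. Let $\mathcal U$ be the range of $Z$. For $1\le k\le n$ let $\mathcal V_k$ be the span of the first $3\min(k+w,n)$ unit vectors. Then

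$$\dim(\mathcal U\cap\mathcal V_k)\ge k,\qquad\dim(\mathcal U^\perp\cap\mathcal V_k)\ge2k .$$

The first inequality holds because the first $k$ columns of $Z$ lie in $\mathcal V_k$. The second is clear if $k+w\ge n$. Otherwise all columns beyond the first $k+2w$ are orthogonal to $\mathcal V_k$, and $3(k+w)-(k+2w)\ge2k$.

We can therefore choose successively orthonormal vectors

$$q_{3k-2}\in\mathcal U\cap\mathcal V_k,\qquad q_{3k-1},q_{3k}\in\mathcal U^\perp\cap\mathcal V_k .$$

They form an orthogonal matrix $Q$ with at most $3w+2$ subdiagonals, and $P=Q\Pi Q^T$ with $\Pi=\operatorname{diag}(1,0,0,1,0,0,\dots)$.

Left multiplication by one chain removes the outermost subdiagonal, say the $l$-th: for $j=1,2,\dots$ rotate rows $j+l-1$ and $j+l$ so as to annihilate the entry $(j+l,j)$. Thus there is a product $Y$ of $3w+2$ chains for which $YQ$ is triangular. Being orthogonal, $YQ$ is diagonal with entries $\pm1$. Hence

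$$P=Y^T\Pi Y=Q_k\cdots Q_1,\qquad k=6w+5,$$

where each $Q_i$ is a chain, a transposed chain or $\Pi$.

For $\Pi$ use the formulation $(I,I,\Pi,0)$, and for the other factors use Lemma 7. We obtain $Q_i=L_iM_i^{-1}R_i$ of level $g$. Here $g=\beta(s,3n)\le\beta(s,n)+2$ in case (i), and $g=1$ in case (ii).

Let $M$ be block lower bidiagonal, with diagonal blocks $M_i$ and subdiagonal blocks $-R_{i+1}L_i$. Each subdiagonal block has $O(n)$ positions, and $\|M\|=O(1)$. Let $R$ have first block $R_1$, let $L$ have last block $L_k$, and let their other blocks be zero. The diagonal blocks of $M^{-1}$ are $M_i^{-1}$, and for $i>j$

$$(M^{-1})_{ij}=M_i^{-1}R_i\,Q_{i-1}\cdots Q_{j+1}\,L_jM_j^{-1}.$$

So $LM^{-1}R=P$. Since $\|Q_i\|\le1$, all blocks of $M^{-1}$ have norm $O(g)$, and $\|M^{-1}\|=O(kg)$. The $i$-th block of $M^{-1}R$ is $M_i^{-1}R_iQ_{i-1}\cdots Q_1$, which gives $\|M^{-1}R\|^2=O(kg)$. In the same way $\|LM^{-1}\|^2=O(kg)$. □

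**Theorem 2.** *Let $A,C$ be $(n\times n)$ matrices of bandwidth $w\ge1$ with no common nonzero null vector, and let $\lambda>0$. The solution operator $W_\lambda^+$ in (1.1) has*

(i) *a formulation with $\kappa,\ \operatorname{cond}M=O(w\beta(s,n))$, in a pattern of size $O(wsn)$ that depends only on $n,w,s$;*

(ii) *a formulation with $\kappa,\ \operatorname{cond}M=O(w)$, in a pattern of size $O(wn)$ that may depend on $A,C,\lambda$.*

*Proof.* Write $W=W_\lambda$ and $\delta=1/\|W^+\|$. It suffices to treat $S=\delta W^+$, which has norm 1, since dividing $L$ by $\delta$ changes neither $\kappa$ nor $M$.

Apply Lemma 8 to $Z=\binom W{\delta I}$, and let $g$ be the level obtained. The last $n$ rows of the projector have the form $(P_1,P_2)=LM^{-1}(R_1,R_2)$, where

$$P_1=\delta(W^TW+\delta^2I)^{-1}W^T,\qquad P_2=\delta^2(W^TW+\delta^2I)^{-1}.$$

We have $\|P_2\|=1/2$ and $(I-P_2)^{-1}P_1=S$.

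Put $\hat M=M-R_2L$. This adds $O(n)$ positions, determined by the previous pattern, and $\|\hat M\|=O(1)$. The Woodbury formula gives

$$\hat M^{-1}=M^{-1}+M^{-1}R_2(I-P_2)^{-1}LM^{-1},$$

and hence

$$L\hat M^{-1}=(I-P_2)^{-1}LM^{-1},\qquad\hat M^{-1}R_1=M^{-1}R_1+M^{-1}R_2S,\qquad L\hat M^{-1}R_1=S.$$

So $(\hat M,R_1,L,0)$ is a formulation of $S$ that satisfies (6.1). Both $\kappa$ and $\operatorname{cond}\hat M$ are therefore $O(g)$. □

The choice $C=0$ is admitted. Thus the inverse of every nonsingular matrix of bandwidth $w$, however ill conditioned, has a formulation with $O(wn)$ nonzero coefficients and $\kappa,\operatorname{cond}M=O(w)$.

## 8. Example

We return to the smoothing problem (1.2). Let $\kappa^*(s,n)$ be the infimum of $\sup_{\lambda>0}\kappa$ over all families of formulations of $S_\lambda$ with a common pattern of size at most $sn$.

**Corollary 1.** *There are absolute constants $s_0$ and $c$ such that, for all $s\ge s_0$ and $n\ge3$,*

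$$2^{-19}\big(\beta(s,n)-12\big)\le\kappa^*(s,n)\le c\,\beta(s,n).$$

*Each single $S_\lambda$ has a formulation with $O(n)$ nonzero coefficients and $\kappa=O(1)$.*

*Proof.* The lower bound is Theorem 1. Since $A$ is singular, we have $\delta=\sqrt\lambda$ in the proof of Theorem 2, and the last $n$ columns of $\delta W_\lambda^+$ form $S_\lambda$. Deleting the other columns of $R_1$ preserves (6.1), and $\|S_\lambda\|=1$. Part (ii) of the theorem now gives the last assertion.

Part (i) gives, for every $s'\ge2$, a pattern of size at most $2^{k_0}s'n$ with $\kappa=O(\beta(s',n))$, where $k_0$ is an absolute integer. Put $s_0=2^{k_0+1}$ and $s'=\lfloor2^{-k_0}s\rfloor$. By (2.3), $s\le F_{k_0}(s')$. For $k=\max(k_0,\beta(s,n))$ we get

$$F_{k+1}(s')\ge F_k(F_k(s'))\ge F_k(s)\ge n .$$

So $\beta(s',n)\le\beta(s,n)+k_0+1$. □

Thus the order $n^4$ of the dual equations can be lowered to inverse Ackermann order, and no further, by a fixed pattern of linear size. Since $F_2(s)$ exceeds a tower of $s$ twos, a fixed pattern of size $O(n\log^*n)$ already allows bounded condition.

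The dual equations also have a bounded number of entries in each row and column. If this property is to be kept, the lower bound is larger.

**Corollary 2.** *Suppose the matrices $S_\lambda$, $\lambda>0$, have formulations with $\kappa\le\bar\kappa$ in a common pattern with at most $a\ge2$ positions in each row and column of (2.1). Then*

$$a^{2^{18}\bar\kappa+4}>(\log_2n-7)/16 .$$

*For fixed $a$, therefore, $\bar\kappa$ grows at least like $\log\log n$.*

*Proof.* Take $r\le2^{18}\bar\kappa+3$ as in Theorem 1. The matrices $T$ of Lemma 1 vanish outside a fixed set with at most $K=a^{r+1}$ positions in each row and column. Lemma 3, with $T_1=0$ and no omitted indices, shows that $n<2^{16K+7}$. □

We have not proved a matching upper bound for this narrower class of patterns.

## 9. Final Remarks

By Corollary 1, no single value of the multiplier is difficult. The obstruction comes from the secular equation, which requires one pattern to serve all smoothing lengths. The proof of Theorem 1 uses only the $O(\log n)$ values $\lambda=(64\ell)^{-4}$, with $\ell\le n/128$ a power of two.

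The results describe the limits of reformulation and are not proposed as an algorithm. The coefficients in Theorem 2 come from an orthogonal factorization that depends on $\lambda$, and the sensitivity of $x(\lambda)$ to changes in $A$ and $C$ is of course unaffected. The lower bound holds for coefficients obtained in any way whatever, but its growth is too slow to be observed in computation.

## References

1. Belovs, A.: Span programs for functions with constant-sized 1-certificates. Proc. 44th ACM Symp. Theory of Computing, 77–84 (2012)
2. Björck, Å.: Iterative refinement of linear least squares solutions I. BIT **7**, 257–278 (1967)
3. Chandra, A.K., Fortune, S., Lipton, R.: Unbounded fan-in circuits and associative functions. J. Comput. System Sci. **30**, 222–234 (1985)
4. Chandrasekaran, S., Dewilde, P., Gu, M., Lyons, W., Pals, T.: A fast solver for HSS representations via sparse matrices. SIAM J. Matrix Anal. Appl. **29**, 67–81 (2006)
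5. Dahmen, W., Kunoth, A.: Multilevel preconditioning. Numer. Math. **63**, 315–344 (1992)
6. Demko, S., Moss, W.F., Smith, P.W.: Decay rates for inverses of band matrices. Math. Comp. **43**, 491–499 (1984)
7. Dolev, D., Dwork, C., Pippenger, N., Wigderson, A.: Superconcentrators, generalizers and generalized connectors with limited depth. Proc. 15th ACM Symp. Theory of Computing, 42–51 (1983)
8. Gander, W.: Least squares with a quadratic constraint. Numer. Math. **36**, 291–307 (1981)
9. Grcar, J.F.: Matrix stretching for linear equations. Report SAND90-8723, Sandia National Laboratories (1990); arXiv:1203.2377
10. Gragg, W.B.: The QR algorithm for unitary Hessenberg matrices. J. Comput. Appl. Math. **16**, 1–8 (1986)
11. Opic, B., Kufner, A.: Hardy-type inequalities. Harlow: Longman 1990
12. Pudlák, P.: Communication in bounded depth circuits. Combinatorica **14**, 203–216 (1994)
13. Raz, R., Shpilka, A.: Lower bounds for matrix product in bounded depth circuits with arbitrary gates. SIAM J. Comput. **32**, 488–513 (2003)
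14. Wright, S.J.: Stable parallel algorithms for two-point boundary value problems. SIAM J. Sci. Statist. Comput. **13**, 742–764 (1992)
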